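\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newtheorem{problem}{Problem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]

\title{\LARGE \bf Passive digital energy shaping on Lie groups\\ with bi-invariant damping via optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all the energies that a digital controller can assign while keeping the loop passive with respect to continuous-time external torques. The plant is a rigid body, or another fully actuated mechanical system on a Lie group with a bi-invariant metric $d$, with bounded potential energy and viscous damping $b>0$ isotropic in that metric. For a sampling period $\delta$ and a known constant input delay $\lambda$, the added energy must be a potential that is bounded below and $c$-concave, in the sense of optimal transport, for $c=bd^2/(\delta+\lambda)$. This is necessary whatever the memory and the hold of the controller. It is also sufficient: a single-rate predictor that does not use the inertia assigns every such potential. For the damped attitude dynamics we deduce exact state-independent limits on $\delta+\lambda$, a global stabilizer free of unwinding, and a distributed formation design that attains the limit on bipartite graphs.
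\end{abstract}

\section{Introduction}

Passivity-based control (PBC) regulates the attitude of a rigid body by adding an artificial potential to its kinetic energy and letting damping do the rest \cite{wen,tsiotras,ortega}. Its appeal is that the closed loop is passive with respect to whatever torque the outside world applies. This guarantee survives an unknown inertia, a flexible appendage or contact with another passive body. In continuous time, every smooth potential that is bounded below can be assigned in this way.

Much less is known under sampling. Mattioni, Moreschini, Monaco and Normand-Cyrot \cite{source} propose a single-rate quaternion controller based on discrete-time interconnection and damping assignment, with the same target Hamiltonian as in continuous time. Their admissible period depends on the current state. They leave open a uniform bound, unwinding, input delays and formations. As in \cite{average,passivation}, passivity refers there to a held input and a redefined output. External torques, however, are not held, and one would like to know which energies remain assignable when they are taken into account.

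The closest answers come from haptics. For one degree of freedom with damping $b$ and a given linear controller, Colgate and Schenkel \cite{colgate} found a necessary and sufficient condition for passivity. It reads $\kappa\delta\le 2b$ for a spring of stiffness $\kappa$ sampled with period $\delta$. The condition has been refined, and related bounds cover delay, quantization and several users \cite{roberts,diolaiti,miandashti}. For nonlinear laws there are sufficient conditions \cite{miller} and schemes that enforce passivity by energy bookkeeping \cite{hannaford,stramigioli,lee}. These works concern a given controller or architecture. To our knowledge, the set of nonlinear potentials achievable over all controllers has not been described. Attitude adds a difficulty of its own: a torque held constant in the body frame is not conservative, so a coning motion can extract energy between two identical samples.

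The contribution of this paper is a complete description of that set. We consider fully actuated mechanical systems on a Lie group with a bi-invariant metric $d$, bounded potential energy, isotropic continuous-time damping $b$, and a known constant input delay $\lambda$.
\begin{itemize}
\item For $b>0$, the energies that can be added are exactly the potentials that are bounded below and $c$-concave for the cost $c=bd^2/(\delta+\lambda)$. Memory, velocity measurements and multi-rate holds do not enlarge the class. For $b=0$ no shaping is possible.
\item A single-rate zero-order-hold predictor assigns every potential in the class. Strictly below the limit on $\delta+\lambda$, its torque at rest converges to the continuous-time one.
\item For $b>0$, $\lambda=0$ and a compact group, passive static laws correspond one-to-one to optimal transport maps of the Haar measure.
\end{itemize}
For the damped rigid body, this yields answers to the four questions of \cite{source} listed above.

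Several known ideas enter the proofs. We use wave variables \cite{anderson,niemeyer} together with the gauge transformation that represents a compact group as a quotient of a Hilbert space \cite{terng}, whose relevance to transport theory was observed in \cite{lpz}. The predictor is related to Artstein's reduction \cite{artstein} and to worst-case certainty equivalence \cite{basar}.

Section \ref{sec:ct} presents the model and Section \ref{sec:pb} states the digital problem. Section \ref{sec:main} contains the main result and a pointwise test. Section \ref{sec:cases} treats attitude and formation control, and Section \ref{sec:concl} concludes.

\smallskip
\subsubsection*{Notations}
$G$ is a connected Lie group with identity $\one$. Its Lie algebra $\g$ carries an $\Ad$-invariant inner product $\langle\cdot,\cdot\rangle$, through which forces are identified with vectors. The induced distance $d$ is invariant under left and right translations, closed balls are compact, and the geodesics are $t\mapsto ge^{t\xi}$. We write $\log g$ for a chosen $\xi$ of least norm with $e^\xi=g$, so that $|\log(g^{-1}g')|=d(g,g')$.

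Gradients $\nabla V$ and Riemannian Hessians $\nabla^2V$ are left-translated to $\g$. The superdifferential $\partial^+V(g)$ is the set of $\nu\in\g$ with $V(ge^\xi)\le V(g)+\langle\nu,\xi\rangle+o(|\xi|)$. It equals $\{\nabla V(g)\}$ where $V$ is differentiable.

A \emph{path} is an absolutely continuous curve $\chi$ in $G$ whose velocity $\omega=\chi^{-1}\dot\chi$ is in $L^2$, and $\|\cdot\|$ is the $L^2$ norm. For $a\in L^2([0,h],\g)$, $E(a)$ is the end point of the path from $\one$ with velocity $a$. Thus $E(a*a')=E(a)E(a')$, where $*$ is concatenation. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
d^2(\one,E(a))\le h\|a\|^2 .
\end{equation}
Equality forces the path to be a geodesic, and hence $a$ to be constant.

\section{Attitude equations and energy shaping: the continuous-time case}\label{sec:ct}

Let $\varepsilon=\mathrm{col}\{\varepsilon_0,\varepsilon_r\}$ be the unit error quaternion of a rigid body with inertia $M\succ0$ and body angular velocity $\omega$. The dynamics is
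\begin{subequations}\label{eq:att}
\begin{align}
\dot\varepsilon_0&=\tfrac12(\varepsilon_r\omega+\varepsilon_0\times\omega),\qquad
\dot\varepsilon_r=-\tfrac12\omega^\top\varepsilon_0\\
M\dot\omega&=(M\omega)\times\omega-b\omega+u+\tau
\end{align}
\end{subequations}
where $u$ is the control torque and $\tau$ the external one. The term $-b\omega$, $b\ge0$, acts in continuous time and may come from drag or from an analog rate loop. Here $G$ is the group $\mathbb S^3$ of unit quaternions, or $SO(3)$ if $\pm\varepsilon$ are identified. In both cases $\g=(\mathbb R^3,\times)$ and $d$ is the rotation angle.

More generally, we consider a Lagrangian system on $G$ with state $\zeta=(g,\omega)$ and smooth energy
\[
H(\zeta)=\tfrac12\langle\omega,M(g)\omega\rangle+P(g),
\]
driven by the force $u+\tau-b\omega$. We assume that $M$ is uniformly positive definite, $P$ is bounded, and $u,\tau$ are locally square integrable. Formations are included by taking products of groups. A manipulator with revolute joints and constant joint damping matrix $D\succ0$ is included by taking $G=\mathbb R^n$, the inner product defined by $D$, and $b=1$.

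Define the \emph{action} of a path $\chi$ under the torque $u$ by
\[
\cA_h(u,\chi)=\int_0^h\big(b|\omega|^2-\langle u,\omega\rangle\big)\,\mathrm dt .
\]
Solutions exist for all $t\geq0$ and satisfy the energy balance
\begin{equation}\label{eq:balance}
\int_0^h\langle\omega,\tau\rangle\,\mathrm dt=H(\zeta(h))-H(\zeta(0))+\cA_h(u,g(\cdot)).
\end{equation}
For a smooth $V$ bounded below, the feedback $u=-\nabla V(g)$ therefore gives $\dot H_d\le\langle\omega,\tau\rangle$ with $H_d=H+V$. This is the property we wish to keep under sampling.

\begin{remark}\label{rmk:motions}
Every $C^1$, piecewise smooth curve is a motion for a suitable $\tau$, whatever the controller does. Moreover, every path is an $H^1$ limit of smooth curves with the same end points and arbitrarily prescribed end velocities: smooth it, then correct the velocity on two vanishing intervals. For fixed $u$, the action is continuous under this limit.
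\end{remark}

\section{Sampled-data model and problem statement}\label{sec:pb}

The state $\zeta_k=\zeta(k\delta)$ is measured with period $\delta>0$. A measurement can affect the torque only after a delay $\lambda\ge0$. We call
\[
T=\delta+\lambda
\]
the \emph{latency}. The samples up to time $k\delta$ then determine the torque up to time $k\delta+T$. Accordingly, a \emph{digital controller} is any system
\begin{equation}\label{eq:ctrl}
\begin{aligned}
z_{k+1}&=F(z_k,\zeta_{k+1})\\
u(k\delta+s)&=U(z_k)(s),\qquad s\in[0,T[
\end{aligned}
\end{equation}
where $z_k$ lies in an arbitrary set, $U(z)\in L^2([0,T],\g)$, and $U(F(z,\zeta))(s)=U(z)(s+\delta)$ for $s\in[0,\lambda[$. The state $z_k$ contains the memory of the controller and the commands in transit. No regularity of $F$ or $U$ is assumed, so time-varying, adaptive, multi-rate and energy-tank schemes are all covered.

The controller is \emph{passive} if it has a \emph{storage function}. This is a function $S(\zeta,z)$ with values in $\mathbb R\cup\{+\infty\}$, bounded below and not identically $+\infty$, such that
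\begin{equation}\label{eq:diss}
S(\zeta_1,z_1)\le S(\zeta_0,z_0)+\int_0^\delta\langle\omega,\tau\rangle\,\mathrm dt
\end{equation}
for all $(\zeta_0,z_0)$ and $\tau$. The value $+\infty$ serves to discard states that never occur. The requirement is a weak one. If the energy that can be extracted from some initial state is bounded, then the required supply from that state is a storage function \cite{willems}. We say that the controller \emph{assigns} the energy
\[
H_d(\zeta)=\inf_z S(\zeta,z).
\]

\begin{problem}[digital energy shaping]\label{pb:es}
Given $b$, $\delta$ and $\lambda$, find all the assignable energies and a controller for each of them. \hfill$\blacksquare$
\end{problem}

For a controller with memory, the storage function need not determine the torque exerted at rest. We say that a passive controller \emph{settles} to $\gamma\in\g$ at $g$ if holding the body at $g$ gives $U(z_k)\to\gamma$ in $L^2$, from every state $((g,0),z)$ of finite storage. It \emph{renders} a locally Lipschitz potential $V$ if it settles to $-\nabla V(g)$ at almost every $g$.

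\begin{problem}[digital rendering]\label{pb:render}
Given $V$, find the threshold on the latency below which $V$ can be rendered and above which it cannot. \hfill$\blacksquare$
\end{problem}

\section{Digital energy shaping via optimal transport}\label{sec:main}

Unless otherwise stated, $b>0$. For $T>0$, let $\cC_T$ be the set of functions $V:G\to\mathbb R$ that are bounded below and have the following property: for each $g$ there is $y\in G$ with
\begin{equation}\label{eq:cconc}
V(g')-V(g)\le\frac bT\big(d^2(g',y)-d^2(g,y)\big)\quad\forall g'\in G.
\end{equation}
Among functions bounded below, these are the $c$-concave ones for the cost $c=bd^2/T$ \cite{mccann}. We set
\[
T^\star(V)=\sup\{T>0: V\in\cC_T\},\qquad\sup\emptyset=0 .
\]

\subsection{Main result}

We first compute the least action between two configurations. The minimum runs over all paths, so it accounts for coning.

\begin{proposition}\label{prop:action}
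For $a\in L^2([0,h],\g)$, the minimum over the paths $\chi$ from $g$ to $g'$ is
\begin{equation}\label{eq:action}
\min_\chi\cA_h(2ba,\chi)=\frac bh\,d^2\big(g',gE(a)\big)-b\|a\|^2 .
\end{equation}
\end{proposition}
\begin{proof}
One has $\cA_h(2ba,\chi)=b\|\omega-a\|^2-b\|a\|^2$. Let $A$ be the path from $\one$ with velocity $a$, and set $X=\chi A^{-1}$. Then
\begin{equation}\label{eq:gauge}
X^{-1}\dot X=\Ad_A(\omega-a),
\end{equation}
so $X$ has speed $|\omega-a|$. As $\chi$ varies, $X$ ranges over all paths from $g$ to $g'E(a)^{-1}$. The least value of $\|\omega-a\|^2$ is thus $d^2(g,g'E(a)^{-1})/h$. Right invariance of $d$ gives \eqref{eq:action}.
\end{proof}

Given $V$, let $\cU_T(g)$ be the set of constant torques $u\in\g$ such that
\begin{equation}\label{eq:Upath}
V(\chi(T))-V(g)\le\cA_T(u,\chi)
\end{equation}
for every path $\chi$ starting at $g$. This set is convex, because the action is affine in $u$. Extending paths by constants shows that $\cU_T(g)\subset\cU_h(g)$ for $0<h\le T$. By \eqref{eq:action}, $2bp\in\cU_T(g)$ if and only if
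\begin{equation}\label{eq:Udist}
V(g')-V(g)\le\frac bTd^2(g',ge^{Tp})-bT|p|^2\quad\forall g'.
\end{equation}
Finally, the paths of constant velocity give
\begin{equation}\label{eq:semi}
V(ge^\xi)\le V(g)-\langle u,\xi\rangle+\frac bT|\xi|^2,\quad u\in\cU_T(g),
\end{equation}
so that $\cU_T(g)\subset-\partial^+V(g)$. The reverse inclusion, proved next, is known in transport theory as Loeper's property \cite{loeper,lpz}. Here it follows from the convexity of $\cU_T(g)$.

\begin{proposition}\label{prop:class}
Let $V$ be bounded below. Then:
\begin{itemize}
\item[$(i)$] $V\in\cC_T$ if and only if $\cU_T(g)\neq\emptyset$ for all $g$;
\item[$(ii)$] in that case $V$ is locally Lipschitz, $\cU_T$ is locally bounded with closed graph, and $\cU_T(g)=-\partial^+V(g)$;
\item[$(iii)$] $V\in\cC_T$ if and only if $T\le T^\star(V)$.
\end{itemize}
\end{proposition}
\begin{proof}
$(i)$ If \eqref{eq:cconc} holds, then \eqref{eq:Udist} holds with $Tp=\log(g^{-1}y)$. If \eqref{eq:Udist} holds, then \eqref{eq:cconc} holds with $y=ge^{Tp}$, since $d(g,y)\le T|p|$.

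$(ii)$ By \eqref{eq:cconc} at one point, $V$ is locally bounded. Taking $g'=ge^{Tp}$ in \eqref{eq:Udist} gives
\begin{equation}\label{eq:bound}
bT|p|^2\le V(g)-\inf V,
\end{equation}
so $\cU_T$ is locally bounded. Then $V$ is locally Lipschitz by \eqref{eq:semi}, and the graph of $\cU_T$ is closed by \eqref{eq:Udist}.

Suppose that $u_0\in-\partial^+V(g)$ lies outside the compact convex set $\cU_T(g)$. Choose $\xi$ with $\langle u-u_0,\xi\rangle<0$ for all $u\in\cU_T(g)$. For $s>0$ let $g_s=ge^{s\xi}$ and $u_s\in\cU_T(g_s)$. Applying \eqref{eq:semi} at $g_s$ and then the definition of $\partial^+V(g)$, we get
\begin{align*}
V(g)&\le V(g_s)+s\langle u_s,\xi\rangle+o(s)\\
&\le V(g)+s\langle u_s-u_0,\xi\rangle+o(s).
\end{align*}
A cluster point $u$ of $u_s$ as $s\to0$ lies in $\cU_T(g)$ and satisfies $\langle u-u_0,\xi\rangle\ge0$. This is a contradiction.

$(iii)$ The classes $\cC_T$ decrease with $T$, by $(i)$ and the monotonicity of $\cU_T$. Let $0<T^\star<\infty$. By $(ii)$, any $2bp$ in the nonempty set $-\partial^+V(g)$ satisfies \eqref{eq:Udist} for all $T<T^\star$. By continuity it does so for $T=T^\star$.
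\end{proof}

We now construct the controller. At time $k\delta$, the torque on $[k\delta,k\delta+\lambda[$ is already committed. Write it as $2bw_k$ with $w_k\in L^2([0,\lambda],\g)$. Given a map $\rho:G\to\g$, set
\begin{equation}\label{eq:pred}
\begin{gathered}
\hat g_k=g_kE(w_k),\qquad p_k=\rho(\hat g_k),\\
u(t)=2bp_k,\quad t\in[k\delta+\lambda,(k+1)\delta+\lambda[ .
\end{gathered}
\end{equation}
This is a controller of the form \eqref{eq:ctrl}, with $z=(w,p)$ and $U(z)=2b\,(w*p)$, where $p$ is held for a time $\delta$. When $\lambda=0$ one has $\hat g_k=g_k$. When $\lambda=\ell\delta$ for an integer $\ell$, and $k\ge\ell$,
\[
\hat g_k=g_k\,e^{\delta p_{k-\ell}}\cdots e^{\delta p_{k-1}} .
\]
The prediction does not use the equations of motion. It advances the configuration at half the velocity at which the damper would balance the committed torque.

\begin{proposition}\label{prop:pred}
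Let $W:G\to\mathbb R$ be bounded below, and suppose that
\begin{multline}\label{eq:sigma}
\sigma(y,y'):=W(y)-W(y')\\+\frac b\delta d^2\big(y',ye^{\delta\rho(y)}\big)-b\delta|\rho(y)|^2
\end{multline}
is nonnegative on $G\times G$. Define
\begin{equation}\label{eq:S}
S=H(\zeta)+b\|w\|^2+W(gE(w))
\end{equation}
if $p=\rho(gE(w))$, and $S=+\infty$ otherwise. Then \eqref{eq:pred} is passive, with
\begin{equation}\label{eq:Sdec}
S_{k+1}\le S_k+\int_{k\delta}^{(k+1)\delta}\!\langle\omega,\tau\rangle\,\mathrm dt-\sigma(\hat g_k,\hat g_{k+1}).
\end{equation}
It assigns $H+W$ if $\lambda=0$. If $\lambda>0$, it assigns
\begin{equation}\label{eq:HL}
H(\zeta)+\inf_y\Big\{\frac b\lambda d^2(g,y)+W(y)\Big\}.
\end{equation}
\end{proposition}
\begin{proof}
Write $w_k*p_k=a*w_{k+1}$, where $a$ has duration $\delta$. Then $2ba$ is the torque on $[k\delta,(k+1)\delta[$, and
\begin{gather*}
\|w_k\|^2+\delta|p_k|^2=\|a\|^2+\|w_{k+1}\|^2,\\
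\hat g_ke^{\delta p_k}=g_kE(a)E(w_{k+1}).
\end{gather*}
Since $\hat g_{k+1}=g_{k+1}E(w_{k+1})$, right invariance gives
\[
d\big(g_{k+1},g_kE(a)\big)=d\big(\hat g_{k+1},\hat g_ke^{\delta p_k}\big).
\]
By \eqref{eq:action}, the action over this period is therefore at least
\begin{multline*}
b\|w_{k+1}\|^2-b\|w_k\|^2\\+W(\hat g_{k+1})-W(\hat g_k)+\sigma(\hat g_k,\hat g_{k+1}).
\end{multline*}
Together with \eqref{eq:balance}, this is \eqref{eq:Sdec}. For $\lambda>0$, the least value of $\|w\|^2$ subject to $gE(w)=y$ is $d^2(g,y)/\lambda$, which gives \eqref{eq:HL}.
\end{proof}

It remains to choose $\rho$ for a prescribed $V\in\cC_T$. If $\lambda=0$, take any selection $2b\rho(y)\in-\partial^+V(y)$. If $\lambda>0$, take
\begin{equation}\label{eq:rho}
\begin{aligned}
x(y)&\in\arg\max_{x}\Big\{V(x)-\frac b\lambda d^2(x,y)\Big\},\\
\rho(y)&=\frac1\lambda\log\big(x(y)^{-1}y\big).
\end{aligned}
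\end{equation}
The maximum is attained, because $V$ is continuous, \eqref{eq:cconc} holds and $\lambda<T$. For differentiable $V$, the command equals $-\nabla V(x(\hat g_k))$. In view of \eqref{eq:action}, this is the continuous-time law evaluated at the configuration that would be worst for the energy balance when the command arrives.

\begin{theorem}\label{th:main}
Consider the plant of Section \ref{sec:ct} with $b>0$, and let $\delta>0$, $\lambda\ge0$ and $T=\delta+\lambda$.
\begin{itemize}
\item[$(i)$] If a digital controller assigns $H_d$, then $H_d(\zeta)=H(\zeta)+V(g)$ with $V\in\cC_T$. Any potential that it renders differs from $V$ by a constant.
\item[$(ii)$] Conversely, if $V\in\cC_T$, the single-rate controller \eqref{eq:pred} with the above choice of $\rho$ assigns $H+V$.
\item[$(iii)$] If moreover $T<T^\star(V)$, that controller renders $V$. It settles to $-\nabla V(g)$ at every point where $V$ is differentiable.
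\end{itemize}
If instead $b=0$, a passive controller applies zero torque from every state of finite storage, and $H_d-H$ is constant.
\end{theorem}

\begin{proof}
$(i)$ For the moment allow $b\ge0$. Set $\Sigma=S-H$ and $V=\inf_z\Sigma$, a priori a function of $\zeta$. It is finite, because every $\zeta$ can be reached in one period from a state of finite storage. By \eqref{eq:balance} and \eqref{eq:diss}, the increment of $\Sigma$ between two sampling instants is at most the action.

Approximate the constant path at $g$ on $[0,\delta]$ by motions with initial velocity $\omega$ and final velocity $\omega'$, as in Remark \ref{rmk:motions}. The torque on this interval is fixed by $z$, so the action tends to zero. Hence $V(g,\omega')\le\Sigma((g,\omega),z)$ for all $z$. It follows that $V$ depends on $g$ only. It is bounded below, since $V(g)=H_d(g,0)-P(g)$.

Next let $\chi$ be any path on $[0,T]$ starting at $g$. Approximate it by motions with initial velocity $\omega$ and final velocity zero. Then hold the body at $\chi(T)$ until the next sampling instant. The torque on $[0,T[$ is $U(z)$, and the rest period has zero action. Thus
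\begin{equation}\label{eq:key}
V(\chi(T))\le\Sigma((g,\omega),z)+\cA_T(U(z),\chi).
\end{equation}

Suppose that $b=0$ and that $\Sigma((g,\omega),z)$ is finite. The path with velocity $sU(z)$ has action $-s\|U(z)\|^2$. Letting $s\to\infty$ in \eqref{eq:key} forces $U(z)=0$. Then \eqref{eq:key} gives $V(g')\le V(g)$ for all $g,g'$, which proves the last assertion of the theorem.

Now let $b>0$ and $y=gE(U(z)/2b)$. By \eqref{eq:key}, \eqref{eq:action} and \eqref{eq:CS},
\[
V(g')\le\Sigma((g,\omega),z)+\frac bT\big(d^2(g',y)-d^2(g,y)\big)
\]
for all $g'$. Let $z$ run through a minimizing sequence for $\Sigma$. The choice $g'=y$ shows that $d(g,y)$ stays bounded. Any cluster point of $y$ satisfies \eqref{eq:cconc}, so $V\in\cC_T$.

Suppose that the controller settles to $\gamma$ at $g$. Start at rest at $g$ with $\Sigma\le V(g)+\epsilon$ and hold the body there, so that $\Sigma$ does not increase. Apply \eqref{eq:key} to $z_k$, let $k\to\infty$ and then let $\epsilon\to0$. This gives $\gamma\in\cU_T(g)=-\partial^+V(g)$. A rendered potential therefore has the same gradient as $V$ almost everywhere. Both are locally Lipschitz, so they differ by a constant.

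$(ii)$ If $\lambda=0$, take $W=V$. Then $\sigma\ge0$ by \eqref{eq:Udist} and Proposition \ref{prop:class}, and Proposition \ref{prop:pred} applies.

If $\lambda>0$, let $W(y)$ be the maximal value in \eqref{eq:rho}. Then $W\ge V$, so $W$ is bounded below. Fix $\eta\ge0$ such that $V\in\cC_{T'}$ for $T'=T+\eta$. For $y,y'\in G$ write
\begin{gather*}
x=x(y),\quad p=\rho(y),\quad x'=x(y'),\quad p'=\rho(y'),\\
r=\frac1\delta\log\big(y'^{-1}ye^{\delta p}\big).
\end{gather*}
Since $y=xe^{\lambda p}$ and $d(x,y)=\lambda|p|$, the maximality of $x$ says exactly that $2bp\in\cU_\lambda(x)$. Proposition \ref{prop:class} extends this to the longer horizon:
\begin{equation}\label{eq:extend}
2bp\in-\partial^+V(x)=\cU_{T'}(x).
\end{equation}
As $xe^{T'p}=x'e^{\lambda p'}e^{\delta r}e^{\eta p}$, inequality \eqref{eq:Udist} gives
\[
V(x)-V(x')\ge bT'|p|^2-\frac b{T'}d^2\big(\one,e^{\lambda p'}e^{\delta r}e^{\eta p}\big).
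\]
Substitute $W(y)=V(x)-b\lambda|p|^2$ and $W(y')=V(x')-b\lambda|p'|^2$ in \eqref{eq:sigma}. We obtain $\sigma(y,y')\ge b\,\Theta(p',r,p)$, where
\begin{multline}\label{eq:Theta}
\Theta(p',r,p)=\lambda|p'|^2+\delta|r|^2+\eta|p|^2\\-\frac1{T'}d^2\big(\one,e^{\lambda p'}e^{\delta r}e^{\eta p}\big).
\end{multline}
By \eqref{eq:CS}, $\Theta\ge0$, so Proposition \ref{prop:pred} applies.

The infimum in \eqref{eq:HL} is at least $V(g)$, by the definition of $W$. For the reverse inequality take $2bq\in\cU_\lambda(g)$ and $y=ge^{\lambda q}$. Then $d(g,y)\le\lambda|q|$, and $W(y)\le V(g)-b\lambda|q|^2$ by \eqref{eq:Udist}. The assigned energy is thus $H+V$.

$(iii)$ The case $\lambda=0$ is immediate. Let $\lambda>0$, take $\eta>0$ above, and hold the body at $g$. No energy is supplied, so by \eqref{eq:Sdec} the sequence $S_k$ is nonincreasing and $\sigma(\hat g_k,\hat g_{k+1})\to0$. Hence $\Theta(p_{k+1},r_k,p_k)\to0$, where $r_k$ is the vector $r$ associated with $(\hat g_k,\hat g_{k+1})$.

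By \eqref{eq:S}, $\|w_k\|$ is bounded, and so is $\hat g_k$. The vector $p_k$ is the value of $w_{k+1}$ on an interval of length $\min\{\delta,\lambda\}$. Therefore $p_k$ is bounded, and so is $r_k$. The function $\Theta$ is continuous. By the equality case of \eqref{eq:CS}, it vanishes only if $p'=r=p$. Compactness now gives $p_{k+1}-p_k\to0$.

For large $k$, the values of $w_k$ are among the $\lceil\lambda/\delta\rceil$ vectors preceding $p_k$. Thus $w_k-p_k\to0$ uniformly. The point $x_k=x(\hat g_k)$ equals $gE(w_k)e^{-\lambda p_k}$, so \eqref{eq:gauge} gives
\[
d(x_k,g)\le\int_0^\lambda|w_k(s)-p_k|\,\mathrm ds\to0 .
\]
By \eqref{eq:extend} and the closed graph property, every cluster point of $2bp_k$ lies in $-\partial^+V(g)$. If $V$ is differentiable at $g$, it follows that $U(z_k)\to-\nabla V(g)$.
\end{proof}

Theorem \ref{th:main} solves Problem \ref{pb:es} and shows that the threshold in Problem \ref{pb:render} is $T^\star(V)$. This number depends neither on the state nor on the inertia.

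\begin{remark}\label{rmk:inter}
The energy balance also holds between samples. Apply \eqref{eq:key} to the actual motion, frozen at a time $t\in[k\delta,(k+1)\delta]$. This gives
\[
H_d(\zeta(t))\le S_k+\int_{k\delta}^t\langle\omega,\tau\rangle\,\mathrm ds .
\]
Also, neither \eqref{eq:S} nor \eqref{eq:rho} contains $\delta$. The proof of $(ii)$ therefore applies, one step at a time, to aperiodic sampling with gaps at most $T^\star(V)-\lambda$.
\end{remark}

\begin{remark}
On $G=\mathbb R$, the spring $V=\kappa g^2/2$ with $\kappa>0$ lies in $\cC_T$ if and only if $\kappa(\delta+\lambda)\le2b$. For $\lambda=0$ this is the bound of \cite{colgate}. The law $-\kappa g_k$ applied without prediction requires $\kappa(\delta+2\lambda)\le2b$ (compare \cite{diolaiti,miandashti}). Indeed, along long back-and-forth ramps of speed $v$ it lags by $\lambda+\delta/2$ on average, and so generates the power $\kappa(\lambda+\delta/2)v^2$. Prediction gains a factor that tends to two for long delays, and no controller gains more.
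\end{remark}

For static laws, which are the kind designed in \cite{source}, the controllers themselves can be classified. We use McCann's theorem \cite{mccann} in the following form. Let $G$ be compact with normalized Haar measure $m$, and let $\nu$ be a Borel probability measure on $G$. Among the maps $\Phi$ that send $m$ to $\nu$, exactly one, up to null sets, minimizes $\int d^2(g,\Phi(g))\,\mathrm dm$. The optimal maps are precisely those of the form $\Phi(g)=ge^{-\nabla\psi(g)}$ with $\psi$ a $c$-concave function for $c=d^2/2$.

\begin{theorem}\label{th:static}
Let $b>0$ and $\lambda=0$. The zero-order-hold law $u_k=\gamma(g_k,\omega_k)$ is passive if and only if, for some $V\in\cC_\delta$,
\begin{equation}\label{eq:static}
\gamma(g,\omega)\in-\partial^+V(g)\quad\text{for all }(g,\omega).
\end{equation}
In particular, $\gamma$ does not depend on $\omega$ at almost every $g$. If $G$ is compact, then
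\[
\Phi(g)=g\exp\Big(\frac{\delta}{2b}\gamma(g,0)\Big)
\]
is an optimal transport map of $m$. Taking the image of $m$ under $\Phi$ is a bijection from passive static laws, modulo null sets of $G$, onto Borel probability measures on $G$.
\end{theorem}
\begin{proof}
Here $z$ is the held torque and $F(z,\zeta)=\gamma(\zeta)$. A storage function remains one if it is set to $+\infty$ off the graph $z=\gamma(\zeta)$, because every successor state lies on this graph. Theorem \ref{th:main} then gives $\Sigma(\zeta,\gamma(\zeta))=V(g)$ with $V\in\cC_\delta$, and \eqref{eq:key} becomes $\gamma(\zeta)\in\cU_\delta(g)$. Conversely, \eqref{eq:static} implies \eqref{eq:Upath} by Proposition \ref{prop:class}. Hence $H+V$ on the graph is a storage function.

For the last part, apply McCann's theorem with $\psi=\delta V/2b$. It remains to see that $\Phi$ determines $\gamma$ almost everywhere. By \eqref{eq:Udist}, $(2b/\delta)\log(g^{-1}\Phi(g))$ belongs to $\cU_\delta(g)$. Where $V$ is differentiable, this set is the single point $\gamma(g,0)$.
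\end{proof}

\begin{remark}
A continuous static law that depends on the sampled velocity is thus never passive with respect to $\tau$, however large $b$ is. This applies to sampled damping injection and to velocity-dependent series corrections such as those of \cite{source}. It does not conflict with the energy balance of \cite{source}, which concerns a held input.
\end{remark}

\subsection{Computational aspects}

For a twice differentiable potential on a compact group, the global condition \eqref{eq:cconc} reduces to a matrix inequality at each point. The argument adapts standard ones from transport theory \cite{cms,delanoe}.

\begin{proposition}\label{prop:test}
Let $G$ be compact and $V\in C^2(G)$. Set $\psi=TV/2b$ and $N=\frac12(-\ad_{\nabla\psi}^2)^{1/2}$. Then $V\in\cC_T$ if and only if, at every point,
\begin{equation}\label{eq:test}
N\prec\pi I,\qquad\nabla^2\psi\preceq N\cot N ,
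\end{equation}
where functions of $N$ are extended by continuity at zero.
\end{proposition}
\begin{proof}
Along the geodesic $t\mapsto ge^{-t\nabla\psi(g)}$, the curvature operator is the constant matrix $N^2$ in a parallel frame.

Let $V\in\cC_T$ and $y=ge^{-\nabla\psi(g)}$. By \eqref{eq:Udist},
\[
\psi(g')-\psi(g)\le\tfrac12d^2(g',y)-\tfrac12|\nabla\psi(g)|^2 .
\]
Take $g'=ge^{s\xi}$, and bound $\frac12d^2(g',y)$ by the energy of a variation of the geodesic. The second variation formula gives
\[
\langle\xi,\nabla^2\psi\,\xi\rangle\le\int_0^1\big(|\dot X|^2-|NX|^2\big)\,\mathrm dt
\]
whenever $X(0)=\xi$ and $X(1)=0$. For a unit eigenvector $\xi$ of $N$ with eigenvalue $\nu$, the infimum of the right side is $\nu\cot\nu$ if $\nu<\pi$, and $-\infty$ otherwise. The integral splits along the eigendirections, so \eqref{eq:test} follows.

Conversely, assume \eqref{eq:test}. For $0<t<1$ let $\Phi_t(g)=ge^{-t\nabla\psi(g)}$. By the Jacobi equation, its differential is
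\[
\frac{\sin tN}{N}\big(N\cot tN-\nabla^2\psi\big),
\]
which is invertible because $N\cot tN\succ N\cot N$. So $\Phi_t$ is a covering of the compact manifold $G$. It is homotopic to the identity, and hence injective.

Fix $g$, let $y=\Phi_t(g)$, and let $x$ maximize $t\psi-\frac12d^2(\cdot,y)$. By \eqref{eq:Udist},
\[
\frac{2b}{tT}\log(x^{-1}y)\in\cU_{tT}(x)\subset\{-\nabla V(x)\}.
\]
Thus $y=\Phi_t(x)$, so $x=g$ and $\cU_{tT}(g)\ne\emptyset$. By Proposition \ref{prop:class}, $V\in\cC_{tT}$ for all $t<1$, and therefore $V\in\cC_T$.
\end{proof}

On $\mathbb S^3$ or $SO(3)$, let $\Pi$ be the orthogonal projector onto the line spanned by $\nabla V$. The test becomes $T|\nabla V|<4\pi b$ together with
\[
\nabla^2V\preceq\frac{2b}T\,\Pi+\frac{|\nabla V|}2\cot\Big(\frac{T|\nabla V|}{4b}\Big)(I-\Pi).
\]
The right side is read as $(2b/T)I$ where $\nabla V=0$. About the torque axis one recovers the scalar bound $2b/T$. About the other two axes the admissible stiffness falls as the torque grows, which is the cost of coning.

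\section{Case studies}\label{sec:cases}

\subsection{The exact latency limit for attitude energies}

For potentials that depend only on the angle $\theta=d(g,\one)$, the damping need not be isotropic. Let $L$ be the diameter of $G$, equal to $2\pi$ for $\mathbb S^3$ and to $\pi$ for $SO(3)$.

\begin{proposition}\label{prop:radial}
In \eqref{eq:att}, replace $-b\omega$ by $-D\omega$, where $D=D^\top\succ0$ has least eigenvalue $b$. Let $v:\mathbb R\to\mathbb R$ be continuous, even and $2L$-periodic. Then $\frac12\omega^\top M\omega+v(\theta)$ is assignable if and only if $v(s)-bs^2/T$ is concave.
\end{proposition}
\begin{proof}
Inequality \eqref{eq:key} holds, with the same proof, when $\omega^\top D\omega$ replaces $b|\omega|^2$ in the action. Let $D\xi=b\xi$ with $|\xi|=1$. Apply \eqref{eq:key} at $g=e^{s\xi}$ to the two paths with velocities $\pm\alpha\xi/T$, and add. The work of the torque cancels. Minimizing over $z$ gives
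\[
v(s+\alpha)+v(s-\alpha)\le2v(s)+2b\alpha^2/T ,
\]
which proves necessity.

For sufficiency, extra damping only increases the action, so it is enough to show that $v(\theta)\in\cC_T$. Let $g=e^{\theta\xi}$ with $|\xi|=1$. By concavity, there are $s_0,\beta\in\mathbb R$ such that
\[
v(s)\le\beta+b(s-s_0)^2/T
\]
for all $s$, with equality at $s=\theta$. By the symmetries of $v$, the inequality persists when $s_0$ is replaced by the point $s_1\in[0,L]$ of $\pm s_0+2L\mathbb Z$. Equality at $\theta$ also persists, since $|\theta-s_1|\le|\theta-s_0|$. For $y=e^{s_1\xi}$ we have $d(g',y)\ge|d(g',\one)-s_1|$, with equality at $g'=g$. This gives \eqref{eq:cconc}.
\end{proof}

The main energy of \cite{source} has the potential $1-\varepsilon_r=1-\cos(\theta/2)$. The variant proposed there against unwinding has the potential $\varepsilon_0^\top\varepsilon_0=(1-\cos\theta)/2$. For every inertia, they are assignable if and only if
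\[
\delta+\lambda\le8b\qquad\text{and}\qquad\delta+\lambda\le4b,
\]
respectively. If the damping $\diag(1.1,0.7,0.9)$ used in \cite{source} acts in continuous time, these limits are $5.6$ and $2.8$.

\subsection{Global stabilization without unwinding}

On $SO(3)$, Proposition \ref{prop:radial} shows that $\kappa\theta^2/2$, $\kappa>0$, is assignable if and only if $\kappa T$ is at most twice the least eigenvalue of $D$. Every stiffness strictly below this limit is compatible with global stability. In the next statement $b$ is a tuning parameter.

\begin{proposition}\label{prop:gas}
Consider \eqref{eq:att} on $SO(3)$ with damping $-D\omega$, where $D=D^\top\succ bI$ and $0<\kappa T\le2b$. Let $h=2b/\kappa-\lambda$. The controller \eqref{eq:pred} with
\[
\rho(y)=-\frac1h\log y
\]
assigns $\frac12\omega^\top M\omega+\frac\kappa2\theta^2$. For $\tau=0$ and every inertia, it makes $(g,\omega,w)=(\one,0,0)$ globally asymptotically stable.
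\end{proposition}
\begin{proof}
Take $W=bd^2(\cdot,\one)/h$. Since $ye^{h\rho(y)}=\one$, inequality \eqref{eq:Udist} holds for $W$ and $p=\rho(y)$ with horizon $h$. It then holds with horizon $\delta\le h$, so $\sigma\ge0$. By Proposition \ref{prop:pred}, the assigned potential is $b\theta^2/(\lambda+h)=\kappa\theta^2/2$.

Let $\epsilon>0$ be the least eigenvalue of $D-bI$. For $\tau=0$, the excess damping gives
\[
S_{k+1}-S_k\le-\epsilon\int_{k\delta}^{(k+1)\delta}|\omega|^2\,\mathrm dt .
\]
The function \eqref{eq:S} is continuous, vanishes at the equilibrium, and dominates both $H_d$ and $b\|w\|^2$. With Remark \ref{rmk:inter}, this proves stability and boundedness.

Moreover $\omega\in L^2$, and $\dot\omega$ is bounded for $t\ge\lambda$, so $\omega\to0$. Integrating \eqref{eq:att} over one hold interval then gives $p_k\to0$. Hence $w_k\to0$ and $\hat g_k\to\one$, so $S_k\to0$.
\end{proof}

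This law does not use the sign of the quaternion, and the target is Lyapunov stable on $SO(3)$, so it is free of unwinding. It is discontinuous when $\hat g_k$ is a half turn, in agreement with the obstruction of \cite{bhat}. In continuous time, global stability is obtained by hybrid feedback in \cite{mayhew}.

\subsection{Formations}

Consider $n\ge2$ rigid bodies on $SO(3)$ with isotropic dampings $b_i>0$, common sampling instants and a common delay. They are linked by a connected undirected graph with weights $\kappa_{ij}>0$, and the target potential is
\[
V=\frac12\sum_{\{i,j\}}\kappa_{ij}\,d^2(g_i,g_j),
\]
where the sum runs over the edges. Let $K=(\kappa_{ij})$ be the weighted adjacency matrix, $\Lambda=\diag(\sum_j\kappa_{ij})$ and $B=\diag(b_i)$. Denote by $\mu_\pm$ the largest eigenvalue of $B^{-1}(\Lambda\pm K)$.

\begin{proposition}\label{prop:swarm}
If $T\mu_+\le2$, then $H+V$ is assigned by a sum of edge controllers, each of which uses only the two attitudes of its edge. If $T\mu_->2$, no digital controller assigns $H+V$, even a centralized one. On a bipartite graph $\mu_+=\mu_-$, so the limit is exact.
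\end{proposition}
\begin{proof}
Let $\alpha$ be the positive Perron eigenvector of $B^{-1}(\Lambda+K)$. Share the damping of each body among its edges by setting
\[
b_{ij}=\frac{\kappa_{ij}(\alpha_i+\alpha_j)}{\mu_+\alpha_i}.
\]
Then $\sum_jb_{ij}=b_i$ and $1/b_{ij}+1/b_{ji}=\mu_+/\kappa_{ij}$. Consequently,
\[
\kappa_{ij}d^2(g_i,g_j)=\mu_+\min_y\big\{b_{ij}d^2(g_i,y)+b_{ji}d^2(g_j,y)\big\}.
\]
Equip $SO(3)^2$ with the metric of weights $(b_{ij},b_{ji})$ and take $b=1$. The identity above shows that the edge potential lies in $\cC_{2/\mu_+}\subset\cC_T$.

Use the controller of Theorem \ref{th:main} on each edge. By the proof of Proposition \ref{prop:pred}, the increment of its part $\Sigma_{ij}$ of the storage is at most the action of the edge, along any path. The edge actions add up to the action of the formation. Hence $H+\sum\Sigma_{ij}$ is a storage function. Minimizing separately over the edge states gives $H+V$.

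Conversely, apply Theorem \ref{th:main} on $SO(3)^n$ with weights $b_i$ and $b=1$. At $(\one,\dots,\one)$ the potential is minimal, so $p=0$ by \eqref{eq:bound}. Take $g_i'=e^{s_i\xi}$ in \eqref{eq:Udist}, with $|\xi|=1$ and $s\in\mathbb R^n$ small. This gives $\frac12s^\top(\Lambda-K)s\le s^\top Bs/T$, that is, $T\mu_-\le2$. On a bipartite graph, changing signs on one side conjugates $B^{-1}(\Lambda-K)$ to $B^{-1}(\Lambda+K)$.
\end{proof}

Since $\mu_+$ is at most the largest row sum of $B^{-1}(\Lambda+K)$, the local conditions $T\sum_j\kappa_{ij}\le b_i$ suffice for a formation of any size.

\section{Conclusions and perspectives}\label{sec:concl}

For fully actuated systems with bi-invariant damping, we have characterized the energies that digital control can assign without losing passivity at the physical port. Sampling and delay matter only through their sum, the admissible potentials are those of optimal transport, and a single-rate zero-order hold attains all of them. Anisotropic damping on the rotation group is settled here only for potentials of the rotation angle. The general anisotropic case remains open, as do uncertain delays, quantized measurements and the exact limit for formations on non-bipartite graphs.

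\begin{thebibliography}{99}

\bibitem{wen} J.~T.-Y. Wen and K.~Kreutz-Delgado, ``The attitude control problem,'' \emph{IEEE Trans. Autom. Control}, vol.~36, no.~10, 1991.

\bibitem{tsiotras} P.~Tsiotras, ``Further passivity results for the attitude control problem,'' \emph{IEEE Trans. Autom. Control}, vol.~43, no.~11, 1998.

\bibitem{ortega} R.~Ortega, A.~van der Schaft, B.~Maschke, and G.~Escobar, ``Interconnection and damping assignment passivity-based control of port-controlled Hamiltonian systems,'' \emph{Automatica}, vol.~38, no.~4, 2002.

\bibitem{source} M.~Mattioni, A.~Moreschini, S.~Monaco, and D.~Normand-Cyrot, ``Quaternion-based attitude stabilization via discrete-time IDA-PBC,'' arXiv:2205.03086, 2022.

\bibitem{average} S.~Monaco and D.~Normand-Cyrot, ``Nonlinear average passivity and stabilizing controllers in discrete time,'' \emph{Systems \& Control Letters}, vol.~60, no.~6, 2011.

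\bibitem{passivation} M.~Mattioni, A.~Moreschini, S.~Monaco, and D.~Normand-Cyrot, ``On feedback passivation under sampling,'' arXiv:2103.10078, 2021.

\bibitem{colgate} J.~E. Colgate and G.~G. Schenkel, ``Passivity of a class of sampled-data systems: Application to haptic interfaces,'' \emph{J. Robotic Systems}, vol.~14, no.~1, 1997.

\bibitem{roberts} R.~G. Roberts, C.~A. Moore, and J.~E. Colgate, ``A new expression for the passivity bound for a class of sampled-data systems,'' \emph{IEEE Trans. Robotics}, 2024, doi:10.1109/TRO.2024.3433869.

\bibitem{diolaiti} N.~Diolaiti, G.~Niemeyer, F.~Barbagli, and J.~K. Salisbury, ``Stability of haptic rendering: Discretization, quantization, time delay, and Coulomb effects,'' \emph{IEEE Trans. Robotics}, vol.~22, no.~2, 2006.

\bibitem{miandashti} N.~Miandashti and M.~Tavakoli, ``Stability of sampled-data, delayed haptic interaction under passive or active operator,'' \emph{IET Control Theory \& Applications}, 2014.

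\bibitem{miller} B.~E. Miller, J.~E. Colgate, and R.~A. Freeman, ``Guaranteed stability of haptic systems with nonlinear virtual environments,'' \emph{IEEE Trans. Robotics and Automation}, vol.~16, no.~6, 2000.

\bibitem{hannaford} B.~Hannaford and J.-H. Ryu, ``Time-domain passivity control of haptic interfaces,'' \emph{IEEE Trans. Robotics and Automation}, vol.~18, no.~1, 2002.

\bibitem{stramigioli} S.~Stramigioli, C.~Secchi, A.~van der Schaft, and C.~Fantuzzi, ``Sampled data systems passivity and discrete port-Hamiltonian systems,'' \emph{IEEE Trans. Robotics}, vol.~21, no.~4, 2005.

\bibitem{lee} D.~Lee and K.~Huang, ``Passive-set-position-modulation framework for interactive robotic systems,'' \emph{IEEE Trans. Robotics}, vol.~26, no.~2, 2010.

\bibitem{anderson} R.~J. Anderson and M.~W. Spong, ``Bilateral control of teleoperators with time delay,'' \emph{IEEE Trans. Autom. Control}, vol.~34, no.~5, 1989.

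\bibitem{niemeyer} G.~Niemeyer and J.-J.~E. Slotine, ``Stable adaptive teleoperation,'' \emph{IEEE J. Oceanic Engineering}, vol.~16, no.~1, 1991.

\bibitem{terng} C.-L. Terng and G.~Thorbergsson, ``Submanifold geometry in symmetric spaces,'' \emph{J. Differential Geometry}, vol.~42, 1995.

\bibitem{lpz} N.~Lebedeva, A.~Petrunin, and V.~Zolotov, ``Bipolar comparison,'' \emph{Geometric and Functional Analysis}, vol.~29, 2019.

\bibitem{artstein} Z.~Artstein, ``Linear systems with delayed controls: A reduction,'' \emph{IEEE Trans. Autom. Control}, vol.~27, no.~4, 1982.

\bibitem{basar} T.~Ba\c{s}ar and P.~Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd~ed. Birkh\"auser, 1995.

\bibitem{willems} J.~C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Rational Mech. Anal.}, vol.~45, 1972.

\bibitem{mccann} R.~J. McCann, ``Polar factorization of maps on Riemannian manifolds,'' \emph{Geometric and Functional Analysis}, vol.~11, 2001.

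\bibitem{loeper} G.~Loeper, ``On the regularity of solutions of optimal transportation problems,'' \emph{Acta Mathematica}, vol.~202, 2009.

\bibitem{cms} D.~Cordero-Erausquin, R.~J. McCann, and M.~Schmuckenschl\"ager, ``A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb,'' \emph{Inventiones Mathematicae}, vol.~146, 2001.

\bibitem{delanoe} P.~Delano\"e, ``Gradient rearrangement for diffeomorphisms of a compact manifold,'' \emph{Differential Geometry and its Applications}, vol.~20, 2004.

\bibitem{bhat} S.~P. Bhat and D.~S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Systems \& Control Letters}, vol.~39, no.~1, 2000.

\bibitem{mayhew} C.~G. Mayhew, R.~G. Sanfelice, and A.~R. Teel, ``Quaternion-based hybrid control for robust global attitude tracking,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~11, 2011.

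\end{thebibliography}
\end{document}
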